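# Uniform Strong Duality for Conic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subadditive dual of a conic mixed-integer program is known to be strong whenever both problems are feasible. This gives one optimal dual function for each right-hand side. We prove that a single explicit function is optimal for all right-hand sides that admit a mixed-integer point with strict feasibility margin at least $\varepsilon$ and suboptimality at most $L$ times its margin. With $n_1$ integer variables, and with $L$ and the objective fixed, the size of this function is $O(\varepsilon^{-n_1})$, and the exponent is best possible. Without strict feasibility, we characterize the sets of feasible right-hand sides that share an optimal dual function. For matrices of full column rank, we give geometric conditions that are necessary and sufficient for such functions to exist for all dual feasible objectives. These cover all bounded sets of feasible right-hand sides for any regular cone, and the set of all feasible right-hand sides for linear constraints with real data.

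## 1 Introduction

A dual solution serves two purposes in optimization. It certifies the optimal value of one instance, and it bounds the optimal value when the right-hand side changes. For mixed-integer linear programs with rational data, these bounds can be made exact everywhere: by the work of Blair and Jeroslow [6, 7], one finite subadditive function agrees with the value function at every feasible right-hand side. In the pure integer case, Wolsey [15] showed that finitely many subadditive functions describe the integer hull for all right-hand sides.

For conic mixed-integer programs, Morán, Dey and Vielma [13] proved that the subadditive dual is strong if some mixed-integer point is strictly feasible. Kocuk and Morán [11] obtained the weakest possible hypothesis. For a feasible primal, the dual is strong as soon as it is feasible, and this happens exactly when the conic dual of the continuous relaxation is feasible. Other work studies special classes of dual functions [3, 14], another form of the dual [1], and estimates of the integrality gap [12].

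The strong duality theorems of [11, 13] treat one right-hand side at a time and state no a priori bound on the optimal function. The closing section of [13] suggests that a finite family serving every right-hand side is unlikely to exist in the conic setting.

In this paper we make strong duality uniform in the right-hand side, for a fixed objective. Under a quantitative form of the hypothesis of [13], one explicit function is optimal on an unbounded set of right-hand sides, and we bound its size with the optimal exponent. We then determine exactly which sets of feasible right-hand sides can be served by finitely many dual functions. One function always suffices for such a set, and the case of a single point recovers the theorem of [11]. Under a rank assumption we turn this criterion into geometric conditions in two settings. In one of them, we identify the real matrices for which the extension property of Blair and Jeroslow holds.

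Section 2 gives the notation and the results, and Section 3 recalls weak duality. Section 4 develops three tools: a quantitative finiteness property, a chain of truncated value functions that dominates every dual solution, and a proximity theorem for real matrices. Section 5 proves the main results. Section 6 contains examples and remarks.

## 2 Notation, definitions and main results

Let $A\in\mathbb R^{m\times n}$ and $c\in\mathbb R^n$. Let $K\subseteq\mathbb R^m$ be a regular cone (closed, convex, pointed and full-dimensional), with dual cone $K_*$. We write $u\succeq u'$ if $u-u'\in K$, and $u\succ u'$ if $u-u'\in\operatorname{int}K$. Put $M=\mathbb Z^{n_1}\times\mathbb R^{n_2}$, where $n_1+n_2=n$, and let $p$ be the projection onto the first $n_1$ coordinates. A subspace is *rational* if it is spanned by rational vectors. Unmarked norms are Euclidean.

For $b\in\mathbb R^m$, let $P(b)=\{x\in\mathbb R^n: Ax\succeq b\}$ and $S(b)=P(b)\cap M$. The primal problem is

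$$(\mathcal P)\qquad f(b)=\inf\{c^Tx:\ x\in S(b)\}.$$

Its continuous relaxation has value $f_R(b)=\inf\{c^Tx:x\in P(b)\}$. An infimum over the empty set is $+\infty$. The set of feasible right-hand sides is $\Omega=\{b:S(b)\ne\emptyset\}=AM-K$.

**Definition 1** (Dual feasible function). *A function $g:\mathbb R^m\to\mathbb R$ is dual feasible if:*

1. *$g(0)=0$ and $g(u+u')\le g(u)+g(u')$ for all $u,u'$;*
2. *$u\succeq u'$ implies $g(u)\ge g(u')$;*
3. *the columns $A^i$ of $A$ satisfy $g(\pm A^i)=\pm c_i$ for $i\le n_1$ and $\bar g(\pm A^i)=\pm c_i$ for $i>n_1$, where $\bar g(u)=\limsup_{\delta\to0^+}g(\delta u)/\delta$.*

The subadditive dual $(\mathcal D)$ of [13] maximizes $g(b)$ over these functions.

**Definition 2** (Exact function). *A function $g$ is exact on $B\subseteq\Omega$ if it is dual feasible and $g(b)=f(b)$ for all $b\in B$.*

By weak duality, such a function solves $(\mathcal D)$ with no duality gap for every $b\in B$.

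Let $W=[-1,1]^{n_1}\times\{0\}^{n_2}$, and fix $v\succ0$ such that

$$Aw\preceq v\quad\text{for all }w\in W. \tag{1}$$

A large multiple of any interior point of $K$ has this property. We call $g(v)$ the *size* of $g$. It controls the growth of $g$ in all directions (Section 3).

The feasible set of the conic dual of the relaxation, and its truncations, are

$$\Lambda=\{\lambda\in K_*:A^T\lambda=c\},\qquad \Lambda_t=\{\lambda\in\Lambda:\lambda^Tv\le t\}\quad(t\ge0).$$

Each $\Lambda_t$ is compact. If it is nonempty, define

$$\sigma_t(u)=\max_{\lambda\in\Lambda_t}\lambda^Tu,\qquad g_t(u)=\min\{f(u),\ \sigma_t(u)+t\}. \tag{2}$$

**Definition 3** (Uniform strict feasibility). *For $0<\varepsilon<1$ and $L\ge0$, let $B(\varepsilon,L)$ be the set of all $b$ for which there are $\hat x\in M$ and $\eta\ge\varepsilon$ with*

$$A\hat x-b\succeq\eta v\qquad\text{and}\qquad c^T\hat x-f(b)\le L\eta .$$

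The union of these sets consists of the $b$ for which $f(b)$ is finite and some mixed-integer point is strictly feasible. These are exactly the right-hand sides for which [13, Theorem 1] provides an optimal dual function. Our main result is the following.

**Theorem 1** (Uniform strong duality).

1. *Suppose $B(\varepsilon,L)\neq\emptyset$, and let*
$$t=(n_1+1)\big(L+\|p(c)\|_1\big)\,\varepsilon^{-n_1}.$$
*Then $\Lambda_t\ne\emptyset$, the function $g_t$ is exact on all of $B(\varepsilon,L)$, and $g_t(v)\le2t$.*

2. *Let $n_1\ge1$ and $L>0$, and let $1/\varepsilon\ge4$ be an integer. There is a mixed-integer linear program with rational constraints, $n_2=1$ and $p(c)=0$, and a vector $v$ satisfying (1), such that $B(\varepsilon,L)\ne\emptyset$ and every dual feasible $g$ has*
$$g(v)\ge(1-2\varepsilon)^{n_1+1}L\,\varepsilon^{-n_1}.$$

For $n_1=0$ we get $t=L$, the classical Slater bound on optimal multipliers. Each integer variable thus costs a factor of order $1/\varepsilon$. On the instances of part 2, the ratio of the two bounds tends to $2(n_1+1)$ as $\varepsilon\to0$.

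The next result needs no strict feasibility.

**Theorem 2** (Common optimal dual functions). *For a nonempty set $B\subseteq\Omega$, the following are equivalent.*

- *(a) $B$ is a finite union of sets, each of which has an exact function.*
- *(b) $B$ has an exact function.*
- *(c) For some $t$, we have $\Lambda_t\ne\emptyset$ and $f\le\sigma_t+t$ on $B$.*

*If $g$ is exact on $B$, then so is $g_{2g(v)}$. Moreover:*

1. *A nonempty bounded set $B\subseteq\Omega$ has an exact function if and only if $\Lambda\neq\emptyset$ and $f$ is bounded above on $B$.*
2. *The set $\Omega$ has an exact function if and only if $f_R$ is finite and Lipschitz on $\{u:P(u)\ne\emptyset\}$ and $f-f_R$ is bounded on $\Omega$.*

We now express these conditions in terms of $A$ and $K$. Call $c$ *admissible* if $c\in A^TK_*$, that is, if $\Lambda\ne\emptyset$. Put

$$C=P(0),\qquad V=\operatorname{span}C,\qquad U=p(V)\times\mathbb R^{n_2}.$$

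**Theorem 3** (Bounded sets of right-hand sides). *If $\operatorname{rank}A=n$, the following are equivalent.*

- *(a) For every admissible $c$, every bounded subset of $\Omega$ has an exact function.*
- *(b) The same holds for some $c$ with $c^Tx>0$ for all $x\in C\setminus\{0\}$.*
- *(c) The subspace $p(V)$ is rational, and there is $\kappa$ such that, for every $u\in AU-K$, the set $P(u)\cap U$ contains a point of norm at most $\kappa\|u\|$.*

**Corollary 1.** *Let $n_2=0$ and $\operatorname{rank}A=n$. Let $K$ be a product of cones $K_i$, each of which is $\mathbb R_+$, a Lorentz cone of dimension at least 3, or a positive semidefinite cone of order at least 2. Let $A_i$ be the corresponding blocks of $A$. The conditions of Theorem 3 hold if and only if $V$ is rational and each $A_iC$ either equals $\{0\}$ or meets $\operatorname{int}K_i$.*

For the last result, let $A_0$ be a real matrix with rows $a_1^T,\dots,a_{m_0}^T$. Let $\mathcal J$ be the family of supports of vectors $\mu\ge0$ with $\mu^TA_0=0$, including the empty support. For $J\in\mathcal J$, put $V_J=\{x:a_i^Tx=0\text{ for } i\in J\}$. Consider the condition

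$$p(V_J)\text{ is rational for every }J\in\mathcal J. \tag{R}$$

**Theorem 4** (All right-hand sides). *Let $K=\mathbb R^{m_0}_+\times K_1$, with corresponding blocks $A_0,A_1$ of $A$. Suppose that the second block is absent, or that some $d$ satisfies $A_0d\ge0$ and $A_1d\in\operatorname{int}K_1$. If (R) holds, then $\Omega$ has an exact function for every admissible $c$. The converse holds when $\operatorname{rank}A_0=n$.*

Rational matrices satisfy (R). So does every matrix with $m_0\ge n$ in which any $n$ rows are linearly independent, because then $V_J=\{0\}$ for nonempty $J\in\mathcal J$. Hence almost every real matrix with $m_0\ge n$ satisfies (R).

### 2.1 Form of the primal problem

Equations and sign constraints can be included in $Ax\succeq b$, as explained in [13, Section 2.1]. The meaningful right-hand sides then lie in a subspace. Theorem 2 covers this case, since $B$ is arbitrary. Theorem 1 does not apply to a right-hand side that encodes an equation, because strict feasibility fails there. In Theorems 3 and 4, all components of $b$ vary.

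## 3 Weak duality

We use weak duality in the following form.

**Proposition 1** ([13, Proposition 1]). *Every dual feasible $g$ satisfies $g\le f$. In particular, $g(Az)\le c^Tz$ for all $z\in M$.*

Monotonicity gives $g(v)\ge0$. If $k$ is a positive integer and $-kv\preceq u\preceq kv$, then $g(\pm u)\le kg(v)$. Since $g(u)+g(-u)\ge0$, it follows that $|g(u)|\le kg(v)$. This explains the term size.

For the relaxation, every $\lambda\in\Lambda$ satisfies $\lambda^Tu\le f_R(u)$ for all $u$. Thus, whenever $\Lambda_t\neq\emptyset$,

$$\sigma_t\le f_R\le f. \tag{3}$$

## 4 Preliminary results for proving uniform strong duality

### 4.1 Conic duality and rounding

**Theorem 5** (Conic duality [5]). *If $Ax\succ b$ for some $x\in\mathbb R^n$ and $f_R(b)>-\infty$, then some $\lambda\in\Lambda$ satisfies $\lambda^Tb=f_R(b)$.*

**Lemma 1.** *For every $x\in\mathbb R^n$ there is $z\in M$ with $c^Tz\le c^Tx$ and $Az\succeq Ax-v$.*

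*Proof.* For $i\le n_1$, round $x_i$ down if $c_i\ge0$ and up otherwise. Keep the other coordinates. Then $x-z\in W$, and (1) applies. □

We also use three classical facts (see [8]).

- *Minkowski.* A compact convex subset of $\mathbb R^k$ that is symmetric about $0$ and has volume at least $2^k$ contains a nonzero integer point.
- *Dirichlet.* The positive integer multiples of any vector in $\mathbb R^k$ come arbitrarily close to $\mathbb Z^k$.
- *Kronecker.* For a subspace $E\subseteq\mathbb R^k$, the closure of $E+\mathbb Z^k$ contains the smallest rational subspace containing $E$.

### 4.2 A quantitative finiteness property

By [13, Proposition 2], a finite mixed-integer problem with an interior mixed-integer point has a finite relaxation. The proof there uses maximal lattice-free sets, and the extension in [11] uses Diophantine approximation in the manner of [4]. We obtain an explicit bound from Minkowski's theorem, which is also used for integrality gaps of linear problems, for example in [2].

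**Proposition 2.** *Let $0<\varepsilon<1$ and $\hat x\in M$. If $A\hat x-b\succeq\varepsilon v$ and $f(b)>-\infty$, then*

$$c^T\hat x-f_R(b)\le(n_1+1)\,\varepsilon^{-n_1}\big(c^T\hat x-f(b)+\varepsilon\|p(c)\|_1\big).$$

*Proof.* By (1), $\hat x+\varepsilon W\subseteq P(b)$. Let $x\in P(b)$ and $y=x-\hat x$. We must bound $-c^Ty$, so we may assume $c^Ty<0$. Put $\tau=\varepsilon^{n_1}/(n_1+1)$ and

$$Q=\{(s,\xi)\in\mathbb R\times\mathbb R^{n_1}:\ \|\xi-s\tau p(y)\|_\infty\le\varepsilon(1-\tau|s|)\}.$$

This set is compact, convex and symmetric about $0$. Its volume is

$$\int_{-1/\tau}^{1/\tau}(2\varepsilon)^{n_1}(1-\tau|s|)^{n_1}\,ds=\frac{2(2\varepsilon)^{n_1}}{\tau(n_1+1)}=2^{n_1+1}.$$

Hence $Q$ contains a nonzero integer point $(j,\xi)$. Since $\varepsilon<1$, we have $j\ne0$, and by symmetry we may take $j\ge1$.

Let $\theta=j\tau\in[\tau,1]$. Then $\xi=\theta p(y)+(1-\theta)\varepsilon p(w)$ for some $w\in W$. The point

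$$z=\theta x+(1-\theta)(\hat x+\varepsilon w)$$

lies in $P(b)$, and $p(z)=p(\hat x)+\xi$ is integral. Therefore

$$f(b)\le c^Tz\le c^T\hat x+\tau c^Ty+\varepsilon\|p(c)\|_1 .$$

Solve for $-c^Ty$ and take the supremum over $x$. □

### 4.3 Truncations of the value function

The value function may take the value $+\infty$, so it need not be dual feasible. Capping a nonnegative subadditive function by a constant is a standard device. In (2) we cap by a shifted sublinear minorant.

**Proposition 3.** *If $\Lambda_t\ne\emptyset$, then $g_t$ is dual feasible and $g_t(v)\le2t$.*

*Proof.* By (3), $\sigma_t\le g_t\le\sigma_t+t$. So $g_t$ is finite and $g_t(v)\le2t$. Both $f$ and $\sigma_t$ are nondecreasing, and hence so is $g_t$.

The function $\sigma_t$ is subadditive, and so is $f$, because $S(u)+S(u')\subseteq S(u+u')$. If $g_t=f$ at both $u$ and $u'$, then
$$g_t(u+u')\le f(u+u')\le g_t(u)+g_t(u').$$
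Otherwise, say $g_t(u)=\sigma_t(u)+t$. Then
$$g_t(u+u')\le\sigma_t(u)+\sigma_t(u')+t\le g_t(u)+g_t(u').$$

Finally, for $z\in M$ we have $c^Tz=\sigma_t(Az)\le g_t(Az)\le f(Az)\le c^Tz$. Thus $g_t(Az)=c^Tz$ on $M$, which gives $g_t(0)=0$ and all the column conditions. □

These functions dominate the whole dual feasible set. As in [11], the proof adds a column from the interior of $K$ to the primal.

**Proposition 4.** *Let $g$ be dual feasible and $t=g(v)$. Then $\Lambda_t\ne\emptyset$ and $g\le g_{2t}$.*

*Proof.* Fix $u\in\mathbb R^m$ and consider the continuous conic program

$$\inf\{c^Tx+ts:\ Ax+sv\succeq u,\ s\ge0\}. \tag{4}$$

It is strictly feasible: take $x=0$ and $s$ large. Given a feasible $(x,s)$, let $z$ be obtained from $x$ by Lemma 1. Then $u\preceq Az+\lceil s+1\rceil v$. Monotonicity, subadditivity and Proposition 1 give

$$g(u)\le c^Tz+\lceil s+1\rceil t\le c^Tx+ts+2t .$$

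So the value of (4) is at least $g(u)-2t$.

The conic dual of (4) maximizes $\lambda^Tu$ over $\Lambda_t$. Theorem 5, applied with the cone $K\times\mathbb R_+$, shows that $\Lambda_t\neq\emptyset$ and
$$g(u)\le\sigma_t(u)+2t\le\sigma_{2t}(u)+2t.$$
Together with $g\le f$, this proves the claim. □

### 4.4 Proximity for linear systems with real data

For rational matrices, the next statement is a form of the proximity theorems of [6, 9]. We prove it under (R).

We use Hoffman's bound [10]. There is a constant $h$, depending only on $A_0$, with the following property. Take any consistent system consisting, for each $i$, of either $a_i^Ty=\beta_i$ or $a_i^Ty\ge\beta_i$. If a point violates each constraint by at most $\rho$, then it is within distance $h\rho$ of a solution.

**Proposition 5.** *Assume (R). There is a constant $H$ such that, whenever $z_0\in M$ and $x\in\mathbb R^n$ both solve a system $A_0y\ge u$, some solution $z\in M$ satisfies $\|z-x\|\le H$.*

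*Proof.* For each $J\in\mathcal J$, we find a constant $H_J$ that works under the extra assumption $x-z_0\in V_J$. The case $J=\emptyset$ is the proposition. We use downward induction on $|J|$.

Since $p(V_J)$ is rational, the lattice $p(V_J)\cap\mathbb Z^{n_1}$ spans it. The preimage of this lattice in $V_J$ is $V_J\cap M$. So there is $\rho>0$, independent of $z_0$, such that every $y\in z_0+V_J$ can be rounded to a point $z\in(z_0+V_J)\cap M$ with
$$\|z-y\|\le\rho\qquad\text{and}\qquad\|A_0(z-y)\|_\infty\le\rho.$$
Consider the system

$$a_i^Ty=a_i^Tz_0\quad(i\in J),\qquad a_i^Ty\ge u_i+\rho\quad(i\notin J). \tag{5}$$

*Case 1: (5) is consistent.* The point $x$ violates each constraint by at most $\rho$, so (5) has a solution $y$ within $h\rho$ of $x$. Its rounding $z$ satisfies $A_0z\ge u$ and $\|z-x\|\le(h+1)\rho$.

*Case 2: (5) is inconsistent.* By Farkas' lemma, the polyhedral cone $\{\nu:\nu^TA_0=0,\ \nu_i\ge0\text{ for }i\notin J\}$ contains a vector $\nu$ with

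$$\sum_{i\in J}\nu_ia_i^Tz_0+\sum_{i\notin J}\nu_i(u_i+\rho)>0 .$$

We may choose $\nu$ from a fixed finite generating set of this cone. For $y\in\{x,z_0\}$, subtracting $\nu^TA_0y=0$ gives

$$\sum_{i\notin J}\nu_i(a_i^Ty-u_i)<\rho\sum_{i\notin J}\nu_i .$$

All terms on the left are nonnegative. Hence $I=\{i\notin J:\nu_i>0\}$ is nonempty. Moreover, for $i\in I$ the slacks $a_i^Tx-u_i$ and $a_i^Tz_0-u_i$ lie in $[0,\rho']$, where $\rho'$ does not depend on $u$, $x$ or $z_0$.

Let $\mu\ge0$ have support $J$ and satisfy $\mu^TA_0=0$. For large $\theta$, the vector $\nu+\theta\mu$ is nonnegative with support $J'=J\cup I$. Thus $J'\in\mathcal J$. In particular, Case 2 cannot occur when $J$ is maximal, which starts the induction.

The system
$$a_i^Ty=a_i^Tz_0\quad(i\in J'),\qquad a_i^Ty\ge u_i\quad(i\notin J')$$
is solved by $z_0$, and $x$ violates each constraint by at most $\rho'$. It therefore has a solution $x'$ within $h\rho'$ of $x$. We have $A_0x'\ge u$ and $x'-z_0\in V_{J'}$. The induction hypothesis gives a solution $z\in M$ within $h\rho'+H_{J'}$ of $x$. There are finitely many possible $J'$, so we obtain a constant $H_J$. □

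## 5 Uniform strong duality

We prove the four theorems in turn.

### 5.1 Strictly feasible right-hand sides

*Proof of Theorem 1, part 1.* Let $b\in B(\varepsilon,L)$, with $\hat x$ and $\eta$ as in Definition 3. Since $\eta\ge\varepsilon$, Proposition 2 gives

$$c^T\hat x-f_R(b)\le(n_1+1)\varepsilon^{-n_1}\big(L\eta+\varepsilon\|p(c)\|_1\big)\le t\eta . \tag{6}$$

By Theorem 5, some $\lambda\in\Lambda$ has $\lambda^Tb=f_R(b)$. Then
$$\eta\,\lambda^Tv\le\lambda^T(A\hat x-b)=c^T\hat x-f_R(b)\le t\eta.$$
So $\lambda\in\Lambda_t$ and $\sigma_t(b)=f_R(b)$.

We next show that $f(b)\le f_R(b)+t$. If $\eta\le1$, this follows from (6) and $f(b)\le c^T\hat x$.

Suppose $\eta>1$. For $x\in P(b)$, the point $x'=(1-1/\eta)x+\hat x/\eta$ satisfies $Ax'\succeq b+v$. Lemma 1 then gives $f(b)\le c^Tx'$. Taking the infimum over $x$ and using (6), we get
$$f(b)\le f_R(b)+\frac{c^T\hat x-f_R(b)}{\eta}\le f_R(b)+t.$$

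In both cases $g_t(b)=f(b)$. Proposition 3 gives dual feasibility and the bound on the size. □

*Proof of Theorem 1, part 2.* Write $N=n_1$, $q=1/\varepsilon-2$ and $T=(1-2\varepsilon)q^N$. Minimize $L\varepsilon y$ over $(x,y)\in\mathbb Z^N\times\mathbb R$ subject to

$$\pm\Big(x_i-\frac{y}{q^i}\Big)+\frac{\varepsilon y}{T}\ \ge\ -\varepsilon\qquad(i=1,\dots,N).$$

The all-ones vector $v$ satisfies (1), and the right-hand side is $b=-\varepsilon v$.

Take a mixed-integer solution with $y\le0$. Then $y\ge-T$, and $|x_i-y/q^i|\le\varepsilon$ for all $i$. For $i<N$ we get
$$|x_i-qx_{i+1}|\le(q+1)\varepsilon<1,$$
so $x_i=qx_{i+1}$. Also $|x_N|\le T/q^N+\varepsilon<1$. Hence $x=0$ and $|y|\le q\varepsilon<1$. It follows that $f(b)\ge-L\varepsilon$. Taking the origin as $\hat x$ and $\eta=\varepsilon$ shows that $b\in B(\varepsilon,L)$.

The relaxation contains the point with $y=-T$ and $x_i=-T/q^i$. So every $\lambda\in\Lambda$ satisfies $-\varepsilon\lambda^Tv=\lambda^Tb\le-L\varepsilon T$. If $g$ is dual feasible, then $\Lambda_{g(v)}\ne\emptyset$ by Proposition 4. Therefore
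$$g(v)\ge LT=(1-2\varepsilon)^{N+1}L\varepsilon^{-N}.\qquad\square$$

Under the hypotheses of [13, Theorem 1] alone, we obtain exactness on an unbounded neighborhood of $b$.

**Corollary 2.** *Suppose $f(b)>-\infty$ and $A\hat x-b\succeq\eta v$, where $\hat x\in M$ and $\eta>0$. One function is exact on the set of all $b'$ such that $-\frac{j\eta}{2}v\preceq b'-jb\preceq\frac{j\eta}{2}v$ for some integer $j\ge1$.*

*Proof.* By Theorem 1 there is $\lambda\in\Lambda$. For such a $b'$, we have $A(j\hat x)-b'\succeq\frac{j\eta}{2}v$ and
$$c^T(j\hat x)-f(b')\le jc^T\hat x-\lambda^Tb'\le j\big(c^T\hat x-\lambda^Tb+\tfrac{\eta}{2}\lambda^Tv\big).$$
So all these $b'$ lie in one set $B(\varepsilon,L)$. □

### 5.2 Arbitrary sets of right-hand sides

*Proof of Theorem 2.* Clearly (b) implies (a). Assume (a), and let $t$ be twice the largest size of the functions involved. Since $\sigma_t+t$ is nondecreasing in $t$, Proposition 4 gives (c). If (c) holds, then $g_t$ is exact on $B$ by Proposition 3. The assertion about $g_{2g(v)}$ follows from $g\le g_{2g(v)}\le f$.

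*Part 1.* If (c) holds and $B$ is bounded, then $f$ is bounded above on $B$, because $\sigma_t$ is continuous. Conversely, take $\lambda\in\Lambda$ and choose $t\ge\lambda^Tv$ such that $f(b)-\lambda^Tb\le t$ on $B$. Then (c) holds.

*Part 2.* Suppose (c) holds for $B=\Omega$. By (3), $0\le f-f_R\le t$ on $\Omega$. For $k\in K$ and $s>0$ we have $-sk\in\Omega$, so
$$sf_R(-k)=f_R(-sk)\le s\sigma_t(-k)+t.$$
Letting $s\to\infty$ and using (3) gives $f_R(-k)=\sigma_t(-k)$. Adding $Ax$ to the argument adds $c^Tx$ to both functions. Hence $f_R=\sigma_t$ on $A\mathbb R^n-K=\{u:P(u)\neq\emptyset\}$, and $\sigma_t$ is finite and Lipschitz.

Conversely, suppose $f_R$ is finite and $\ell$-Lipschitz on that set, and $f-f_R\le\gamma$ on $\Omega$. Let $u\in\Omega$. The relaxation with right-hand side $u-v$ is strictly feasible, so some $\lambda\in\Lambda$ has $\lambda^T(u-v)=f_R(u-v)$. Then
$$\lambda^Tv\le f_R(u)-f_R(u-v)\le\ell\|v\|$$
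and
$$f(u)\le f_R(u-v)+\ell\|v\|+\gamma\le\lambda^Tu+\ell\|v\|+\gamma .$$
So (c) holds with $t=\ell\|v\|+\gamma$. □

### 5.3 Bounded sets of right-hand sides

*Proof of Theorem 3.* We show that each condition is equivalent to the following property.

> (B) For every $\rho$ there is $\rho'$ such that, if $u\in\Omega$ and $\|u\|\le\rho$, then $S(u)$ contains a point of norm at most $\rho'$.

*(B) implies (a).* This is part 1 of Theorem 2.

*(a) implies (b).* Take $c=A^T\lambda$ with $\lambda\in\operatorname{int}K_*$. For $x\in C\setminus\{0\}$, the rank assumption gives $Ax\in K\setminus\{0\}$, so $c^Tx>0$.

*(b) implies (B).* Let $B=\{u\in\Omega:\|u\|\le\rho\}$. By Theorem 2, $f<\gamma$ on $B$ for some $\gamma$. Choose $s$ such that $u\succeq-sv$ for all $u\in B$. Then $S(u)$ meets the set $\{x\in P(-sv):c^Tx\le\gamma\}$ for every $u\in B$. This closed convex set has recession cone $\{x\in C:c^Tx\le0\}=\{0\}$, so it is bounded.

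*(B) implies (c).* Property (B) and compactness show that $\Omega$ is closed. Also $\Omega+\Omega\subseteq\Omega$.

Let $r\in C$. Then $-Ar\in-K\subseteq\Omega$. By Dirichlet's theorem there are integers $j_k\ge1$ and points $z_k\in M$ with $z_k-j_kr\to0$. The vectors $Az_k-(j_k-1)Ar$ lie in $\Omega$ and converge to $Ar$, so $Ar\in\Omega$. Since $V=C-C$, we obtain $AV\subseteq\Omega$, and then
$$A\operatorname{cl}(V+M)\subseteq\Omega. \tag{7}$$

On the other hand, if $Ax\in\Omega$, then $z-x\in C$ for some $z\in M$, so $x\in V+M$. Thus $V+M=(p(V)+\mathbb Z^{n_1})\times\mathbb R^{n_2}$ is closed. By Kronecker's theorem, the smallest rational subspace containing $p(V)$ is covered by countably many translates of $p(V)$. The two subspaces therefore have the same dimension, and $p(V)$ is rational.

Since $U\subseteq V+M$, (7) gives $AU-K\subseteq\Omega$. Let $\rho'$ be given by (B) for $\rho=1$. We claim that, for some $\delta\in(0,1]$, every $z\in S(u)$ with $\|u\|\le\delta$ and $\|z\|\le\rho'$ lies in $U$.

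If not, there are $u_k\to0$ and $z_k\in S(u_k)\setminus U$ with $z_k$ converging to a point $z\in C$. For large $k$, integrality gives $p(z_k)=p(z)\in p(V)$. Then $z_k\in U$, a contradiction.

Now scale any nonzero $u\in AU-K$ to have norm $\delta$, apply the claim, and scale back. This gives (c) with $\kappa=\rho'/\delta$.

*(c) implies (B).* Let $\|u\|\le\rho$ and $z\in S(u)$. Let $y$ be the orthogonal projection of $z$ onto $U^\perp$. Then $u-Ay\in AU-K$, so there is $w\in U$ with
$$A(y+w)\succeq u\qquad\text{and}\qquad\|w\|\le\kappa\|u-Ay\|.$$

The vectors $y$ that arise in this way are bounded. Otherwise, dividing by $\|y\|$ and passing to a limit would give a unit vector $y'\in U^\perp$ and a vector $w'\in U$ with $y'+w'\in C$. This contradicts $C\subseteq U$. Consequently $x=y+w$ is a point of $P(u)$ whose norm is bounded in terms of $\rho$, and $p(z)-p(x)\in p(V)$.

Since $p(V)$ is rational, there is a compact set $F\subseteq V$ with
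$$p(F)+\big(p(V)\cap\mathbb Z^{n_1}\big)=p(V).$$
Translates of $F$ within $V$ have the same property, and the cone $C$ has nonempty interior in $V$. So we may fix such an $F$ inside $C$. Choose $r\in F$ with $p(r)\in p(z)-p(x)+\mathbb Z^{n_1}$. Then $x+r\in S(u)$, and its norm is bounded in terms of $\rho$. □

*Proof of Corollary 1.* Here $U=V$. Take $d$ in the relative interior of $C$. For each $r\in C$, we have $d-\delta r\in C$ for small $\delta>0$. This has three consequences:

- $AV-K=\mathbb R_+Ad-K$;
- $A_iC=\{0\}$ if and only if $A_id=0$;
- $A_iC$ meets $\operatorname{int}K_i$ if and only if $A_id\in\operatorname{int}K_i$.

Suppose each $A_id$ is zero or interior. If $u\in AV-K$, then $-u_i\in K_i$ for every block with $A_id=0$. Hence $\kappa'\|u\|d\in P(u)$ for a sufficiently large constant $\kappa'$. So the norm condition in Theorem 3(c) holds.

Suppose instead that some $s=A_id$ is a nonzero boundary point of $K_i$. Then $K_i\ne\mathbb R_+$. The norm condition would imply that $AV-K$ is closed. Its intersection with the coordinate space of the $i$th block, namely $\mathbb R_+s-K_i$, would then be closed too. Define $e$ as follows.

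- For a Lorentz cone, write $s=(a,\|a\|)$. Take $e=(a',0)$ with $a'\ne0$ orthogonal to $a$.
- For a semidefinite cone, let $a$ be an eigenvector of $s$ with positive eigenvalue, and let $0\ne a'\in\ker s$. Take $e=aa'^T+a'a^T$.

In both cases $e+\theta s\notin K_i$ for all $\theta\ge0$, while the distance from $e+\theta s$ to $K_i$ tends to $0$ as $\theta\to\infty$. So $-e$ lies in the closure of $\mathbb R_+s-K_i$ but not in the set itself. The norm condition therefore fails. □

### 5.4 All feasible right-hand sides

*Proof of Theorem 4.* If the second block is absent, take $d=0$ and ignore the references to that block.

Assume (R), and let $c$ be admissible. We verify the conditions in part 2 of Theorem 2.

First apply Proposition 5 with $u=0$, $z_0=0$ and $x=sd$ for large $s$. The resulting point of $M$ has the properties required of $d$, so we may assume $d\in M$. Fix a positive integer $j$ such that $A_1(jd+e)\in K_1$ whenever $\|e\|\le H$.

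Let $u=(u_0,u_1)\in\Omega$ and $x\in P(u)$. Proposition 5 gives $z\in M$ with $A_0z\ge u_0$ and $\|z-x\|\le H$. Then $z+jd\in S(u)$. Hence $f-f_R\le\|c\|(H+j\|d\|)$ on $\Omega$.

Next let $P(u)$ and $P(u')$ be nonempty, and let $x\in P(u)$. By Hoffman's bound, a move of length $O(\|u-u'\|)$ makes $x$ satisfy the linear constraints for $u'$. Adding a nonnegative multiple of $d$ of the same order restores the conic constraints and preserves the linear ones. The constants do not depend on $x$, $u$ or $u'$. Since $c$ is admissible, $f_R$ is finite at $u$ and $u'$, and we conclude that it is Lipschitz. So $\Omega$ has an exact function.

For the converse, suppose that $\operatorname{rank}A_0=n$ and that $p(V_J)$ is not rational for some $J\in\mathcal J$. Then $V'=\operatorname{span}(V_J\cap M)$ is a proper subspace of $V_J$, since $p(V')$ is rational.

Let $\beta_i=0$ for $i\in J$ and $\beta_i=-1$ otherwise, and put $Q=\{x:A_0x\ge\beta\}$. The dependency with support $J$ forces $Q\subseteq V_J$. Also, $Q$ has nonempty interior in $V_J$.

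By the rank assumption, $Q$ has a vertex $w$. Let $c$ be the sum of the vectors $a_i$ whose constraints are tight at $w$. Then $c$ is admissible, and $w$ is its unique minimizer over $Q$. Choose $x_0\in Q\setminus(w+V')$. The nonempty polyhedron $Q\cap(x_0+V')$ does not contain $w$. So the minimum of $c^Tx$ over it equals $c^Tw+\gamma$ for some $\gamma>0$.

For $s>0$, put $u_0=s(\beta-A_0x_0)$. The linear constraints then define the set $s(Q-x_0)\subseteq V_J$. Choose $u_1$ so that both $0$ and $s(w-x_0)$ satisfy the second block. Then $u=(u_0,u_1)\in\Omega$ and $S(u)\subseteq s(Q-x_0)\cap V'$. Therefore
$$f(u)\ge s\big(c^T(w-x_0)+\gamma\big)\ge f_R(u)+s\gamma .$$
The integrality gap is unbounded on $\Omega$. By Theorem 2, $\Omega$ has no exact function for this $c$. □

## 6 Remarks

The doubt expressed in [13] about finite families is based on a parabola whose integer hull is not a polyhedron. For the matrix of that example, finite families already fail for one objective and a bounded set of strictly feasible right-hand sides. Write $\mathbb L^3=\{u\in\mathbb R^3:\sqrt{u_1^2+u_2^2}\le u_3\}$.

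**Example 1.** Let $M=\mathbb Z^2$, $K=\mathbb L^3$, $Ax=(x_1,x_2/2,x_2/2)$ and $c=(0,1)$. For $0<\delta\le1$, the right-hand side $b^\delta=(1/2,\delta/2,-\delta/2)$ gives the constraint $(x_1-1/2)^2\le\delta x_2$. Each of these problems has a strictly feasible integer point and the finite value $f(b^\delta)=\lceil1/(4\delta)\rceil$. These values are unbounded. By Theorem 2, no finite family of dual functions is optimal for all the $b^\delta$.

Polyhedral integer hulls do not guarantee a finite family either. The next two examples show that neither condition in part 2 of Theorem 2 can be dropped. In both, $C=\{0\}$ and $n_2=0$, so Theorem 3 gives an exact function on every bounded subset of $\Omega$.

**Example 2.** Let $M=\mathbb Z$, $K=\mathbb L^3$, $Ax=(x,0,0)$ and $c=1$. Every nonempty $P(u)$ is a compact interval, and $f-f_R<1$ on $\Omega$. However, $f_R(0,-s,-1)=-\sqrt{1-s^2}$ is not Lipschitz for $s\in[0,1]$. So no finite family serves all of $\Omega$.

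**Example 3.** Let $M=\mathbb Z^2$ and $K=\mathbb R^4_+$, and let $A$ have rows $\pm(\sqrt2,-1)$ and $\pm(1,0)$. Every objective is admissible, and $f_R$ is Lipschitz on its domain by Hoffman's bound. The first two rows violate (R). By Theorem 4, for some objective no finite family serves all of $\Omega$.

Our results concern the existence and size of dual functions, and do not give an efficient way to evaluate them: computing $g_t$ still involves a mixed-integer program. For a general cone, part 2 of Theorem 2 decides whether $\Omega$ has an exact function, but we have reduced it to a condition on $A$ and $K$ only in the setting of Theorem 4. We also do not know whether the factor $n_1+1$ in Theorem 1 can be replaced by a constant.
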